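\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\TT}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cY}{\mathcal Y}
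\newcommand{\sd}{\mathsf d}

\title[One Brownian driver suffices]{One Brownian Driver Suffices: Exact One-Factor Twins of Term Structure Models with String Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks whether the number of random drivers of an arbitrage-free bond market can be identified without regularity conditions on the volatility, given bond prices at finitely many dates and the prices of all European options. Gaussian string models with a continuous positive spectral density have infinitely many drivers. For each of them we construct a complete market with one Brownian driver, exactly the same law of the data and exactly the same option prices. This extends to every Heath--Jarrow--Morton model with square-integrable $H^1$ coefficients and bounded jumps, once an arbitrarily small independent string with exponential covariance is added. For a class of Gaussian affine models we find the least number of drivers of a continuous copy. It is $d$ for generic $d$-factor Va\v{s}\'i\v{c}ek models and two for the three-factor arbitrage-free Nelson--Siegel model.
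\end{abstract}

\maketitle

\section{Introduction}

We show that standard bond market models with infinitely many random drivers have exact copies with one driver, as far as sampled bond prices and European options are concerned. Our motivation is the question raised by Schroers \cite{Sch}: how many drivers does the bond market have, if little more than absence of arbitrage is assumed?

Let $P_t(x)$ be the price at time $t$ of a zero coupon bond with time to maturity $x$, and let $f_t(x)=-\partial_x\log P_t(x)$. In the general arbitrage-free setting,
\begin{equation}\label{spde}
df_t=\partial_xf_t\,dt+dX_t
\end{equation}
for a curve-valued It\^o semimartingale $X$. It is proved in \cite{Sch}, with no regularity condition on the volatility, that rescaled realized covariations of difference returns converge to the quadratic covariation $[X,X]$. In each year from 1990 to 2022, between 8 and 15 eigenfunctions of a jump-robust version of this estimator are needed to explain 99\% of the variation. This supports the doubts about low-dimensional models expressed in \cite{CG}.

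The number of Brownian drivers is the rank of the spot covariance. It can be smaller than the rank of $[X,X]_T$, since the direction of the volatility may move. The rank tests of \cite{JP,RW,Ste} control this movement by semimartingale or H\"older assumptions. Option prices are a natural substitute for such assumptions. They are not subject to discrete sampling, as European options determine the law of the whole curve under the pricing measure at \emph{every} date. Swaption prices have indeed been used to count factors \cite{LSS1}, and richer dependence between maturities is a main argument for the infinite-dimensional string models of \cite{Ken,Gol,SS}.

We therefore call two models \emph{twins} if they give the same prices to all European options of all expiries, and the same joint law to the curves on a given finite set of sampling dates. The second requirement is imposed under both the pricing measure and the real-world measure. We work with a finite horizon and a finite longest maturity, and we prove the following.

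\begin{itemize}
\item Every Gaussian string model with a continuous, strictly positive spectral density has a twin with one driver and bounded volatility. In this twin, two fixed bonds hedge every square-integrable claim (Theorem \ref{T:string}). No test separates one driver from infinitely many consistently, even among models with identical European option prices (Corollary \ref{C:test}).
\item Take any model with square-integrable $H^1$ forward rate coefficients and bounded jumps, and add an arbitrarily small independent string with exponential covariance. The result has a continuous, complete twin with one driver (Theorem \ref{T:general}).
\item Without string noise, options can determine the number of drivers. For Gaussian affine models satisfying an algebraic condition, we characterize the least number of drivers of continuous twins (Theorem \ref{T:affine}).
\end{itemize}

In the twin of a string, the volatility curve runs along a fixed closed loop $s\mapsto v(s)$, and the average of $v\otimes v$ over the loop is the covariance of the string. A fast constant speed would match option prices approximately. We match them exactly by letting the speed depend on the curve, in such a way that the position on the loop is at each date uniform and independent of the curve. In infinite dimensions the speed is a series, which converges if the higher modes oscillate fast enough along the loop. A second argument removes all auxiliary randomness and makes the market complete.

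The construction of processes with given marginals goes back to \cite{Gyo} and was extended in \cite{BS}. These results replace the spot covariance by a conditional mean, which does not lower its rank. The closest work is \cite{PRS}. It constructs elliptic martingale diffusions in $\R^d$ with prescribed marginals after a Gaussian regularization, and we use an added Gaussian component in a similar way. It also shows, by rotational symmetry, that a planar martingale with one driver studied in \cite{CR} has the marginals of planar Brownian motion. The fake Brownian motion of \cite{Ole} has a vector-valued version with one driver, but that version reveals two Gaussian vectors at time zero. Neither example treats positive prices, for which the drift of the logarithm changes with the volatility. Already for one asset this requires a separate construction \cite{Hob}. Arbitrage-free finite-dimensional approximations of forward curves are given in \cite{BK}, with a dimension that grows with the accuracy.

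Two further ideas have precedents. We borrow the use of rapidly increasing frequencies from Nash \cite{Nas}. Correcting a distribution through the dynamics of an auxiliary variable is familiar from lifted Markov chains \cite{DHN} and from the calibration of stochastic volatility models \cite{HL}.

Our twins depend on the sampling dates, and they are weak solutions. They belong to the general class of It\^o models in \cite{Sch}, but they violate the regularity assumptions of the rank tests cited above. Some irregularity cannot be avoided: in a twin of a string with finitely many drivers, the spot covariance has no almost sure limit at time zero (Proposition \ref{P:sharp}).

Section \ref{S:setting} introduces the models, Section \ref{S:results} states the results and Section \ref{S:concl} concludes. Appendix \ref{A:ass} contains a technical assumption and the results that we quote. All proofs are in Appendix \ref{A:proofs}.

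\subsection{Technical preliminaries and notation}
We fix a horizon $T>0$ and a final maturity date $M>T$. The Hilbert space
\[
\cY=\{y\in H^1([0,M]):y(M)=0\},\qquad \|y\|=\|y'\|_{L^2},
\]
is closed under multiplication, with $\sup|y|\le\sqrt M\|y\|$ and $\|yw\|\le2\sqrt M\|y\|\|w\|$. The circle $\TT=\R/\mathbb Z$ carries the uniform law $ds$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert--Schmidt norm. Expectations refer to the pricing measure of the model at hand.

\section{Arbitrage-free bond market dynamics and twins}\label{S:setting}

We use the bond maturing at $M$ as numeraire. Let $e^{Y_t(u)}$ be the price, in this unit, of the bond maturing at $u\in[t,M]$. Thus $P_t(x)=\exp(Y_t(t+x)-Y_t(t))$ and $f_t(x)=-Y_t'(t+x)$. We call $Y_t|_{[t,M]}$ the \emph{live curve}. To have a fixed state space, we extend curves and coefficients to the expired maturities $u<t$. These values have no economic meaning.

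A \emph{model} consists of a filtered space satisfying the usual conditions, with trivial $\cF_0$, equivalent measures $\PP$ and $\QQ$, and a $\cY$-valued process
\begin{equation}\label{model}
\begin{aligned}
Y_t=Y_0&+\sum_{i\ge1}\int_0^t\beta^i_s\,dW^i_s-\frac12\sum_{i\ge1}\int_0^t(\beta^i_s)^2ds\\
&+\int_0^t\!\!\int\gamma_s(z)\,\tilde N(dz,ds)-\int_0^t\!\!\int\big(e^{\gamma_s(z)}-1-\gamma_s(z)\big)\nu(dz)\,ds,\qquad t\le T.
\end{aligned}
\end{equation}
Under the pricing measure $\QQ$, the $W^i$ are independent Brownian motions and $\tilde N$ is a compensated Poisson random measure with intensity $\nu(dz)ds$. The coefficients are predictable, $\cY$-valued and such that the integrals exist. Each $e^{Y(u)}$ is a local $\QQ$-martingale, so the market is free of arbitrage. The real-world measure is $\PP$.

A model is \emph{continuous} if $\gamma=0$. Its spot covariance is then $\kappa_t(u,u')=\sum_i\beta^i_t(u)\beta^i_t(u')$. Its \emph{number of drivers} is the $\QQ\otimes dt$-essential supremum of the rank of $\kappa_t$ on $[t,M]^2$. For times to maturity $x,y\in[0,M-T]$, the quadratic covariation of the driver in \eqref{spde} has the kernel
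\[
[X,X]_t(x,y)=\sum_i\int_0^t(\beta_s^i)'(s+x)\,(\beta_s^i)'(s+y)\,ds .
\]
A model is \emph{complete} if every $\Phi\in L^2(\cF_T,\QQ)$ equals $\E\Phi$ plus the terminal gain of a self-financing strategy in unexpired bonds whose gain process is a square-integrable $\QQ$-martingale.

\begin{definition}
Let $\cT\subset[0,T]$ be finite. A model $\tilde Y$ is a \emph{twin} of $Y$ for $\cT$ if
\begin{itemize}
\item[(T1)] for every $t\in[0,T]$, the live curves at the dates in $(\cT\cap[0,t])\cup\{t\}$ have the same joint law under $\tilde\QQ$ as under $\QQ$;
\item[(T2)] the live curves at the dates in $\cT$ have the same joint law under $\tilde\PP$ as under $\PP$.
\end{itemize}
If (T1) holds for $\cT=\emptyset$, we say that the models have \emph{the same European prices}.
\end{definition}

By (T1), twins agree on caps, swaptions, spread options and all other European claims. The payoff may also depend on earlier fixings in $\cT$. By (T2), every statistic of the data has the same law in both models. This includes the truncated and untruncated realized covariations of \cite{Sch}, on maturities up to $M-T$, and their eigenvalues.

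Two examples will accompany us.

\begin{example}[Gaussian strings]\label{E:string}
Let $\rho(x)=\int_\R e^{i\xi x}\hat\rho(\xi)d\xi$, where $\hat\rho$ is even, integrable, continuous and strictly positive. Let $G$ be a $\cY$-valued $(\cF_t)$-Wiener process under $\QQ$ with covariance kernel
\[
c(u,u')=\int_u^M\!\!\int_{u'}^M\rho(x-y)\,dy\,dx,\qquad\text{and put }\bar c(u)=c(u,u).
\]
The string model is $Y_t=Y_0+G_t-t\bar c/2$. It has infinitely many drivers by Lemma \ref{L:gauss}, and $[X,X]_t=tQ$, where $Q$ has the kernel $\rho(x-y)$. Exponential, Mat\'ern and squared exponential kernels are all admissible.
\end{example}

\begin{example}[Gaussian affine models]\label{E:affine}
Let $g_1,\dots,g_d\in\cY$ be real analytic on $[0,M]$ and linearly independent, and write $g=(g_1,\dots,g_d)^\top$. Let $t\mapsto\Theta_t$ be a continuous deterministic family of positive definite $d\times d$ matrices. Set
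\[
Y_t=Y_0+g^\top Z_t-\frac12\int_0^tg^\top\Theta_sg\,ds,\qquad Z_t=\int_0^t\Theta_s^{1/2}dW_s .
\]
This covers multifactor Va\v{s}\'i\v{c}ek and Hull--White models, as well as the arbitrage-free Nelson--Siegel model of \cite{CDR}.
\end{example}

\section{Identification of the number of drivers}\label{S:results}

\subsection{One-factor twins of Gaussian strings}
We begin with the case in which the twin has the simplest form.

\begin{theorem}\label{T:string}
Let $Y$ be as in Example \ref{E:string}. There is a continuous map $v:\TT\to\cY$ such that, for every finite $\cT$ and every $\varepsilon>0$, $Y$ has a twin for $\cT$ of the form
\[
d\tilde Y_t=v(S_t)\,dW_t-\tfrac12v(S_t)^2dt .
\]
Here $W$ is a scalar Brownian motion, and $S$ is a predictable $\TT$-valued process which is continuous outside a deterministic countable set. Moreover:
\begin{itemize}
\item[(i)] The twin is complete, and the bonds maturing at $T$ and $M$ suffice for hedging.
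\item[(ii)] Consider a Bermudan claim with exercise dates in $\cT$ whose payoffs, in units of the numeraire, are bounded functions of the live curves sampled so far. It has the same price in both models.
\item[(iii)] $\E\sup_{t\le T}\|[\tilde X,\tilde X]_t-tQ\|_{\rm HS}\le\varepsilon$.
\end{itemize}
\end{theorem}

Whether one-factor models misprice Bermudan swaptions was debated in \cite{LSS2,AA}. By (ii), the number of drivers alone forces no pricing error relative to a string model.

For fixed $\cT$, the theorem shows that the power of a test of ``one driver'' against a string never exceeds its size. Since the twin depends on $\cT$, this would still leave room for tests that are consistent for each fixed model. The next result excludes them too.

\begin{corollary}\label{C:test}
Let $\mathcal M$ be the class of continuous models with $\PP=\QQ$ that have the same European prices as a given string from Example \ref{E:string}. Let $\phi_n\in[0,1]$ be tests based on the live curves at the dates $k/n\le T$. Suppose that $\E\phi_n\to1$ for every model in $\mathcal M$ with infinitely many drivers. Then $\limsup_n\E\phi_n=1$ for some complete model in $\mathcal M$ with one driver and bounded volatility.
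\end{corollary}

Two natural strengthenings of Theorem \ref{T:string} are impossible.

\begin{proposition}\label{P:sharp}
Let $Y$ be as in Example \ref{E:string}, and let $\tilde Y$ be a continuous model with finitely many drivers.
\begin{itemize}
\item[(i)] For some pair of dates, the joint law of the live curves under $\tilde\QQ$ differs from that under $\QQ$.
\item[(ii)] If the models have the same European prices, then the kernel $\tilde\kappa_t$ does not have an almost sure finite pointwise limit on $[T,M]^2$ as $t\downarrow0$.
\end{itemize}
\end{proposition}

\subsection{Stochastic volatility and jumps}
We now turn to general models. We require that the forward rate coefficients are square integrable in $H^1$ and that the jumps are bounded in this norm. The precise condition is Assumption \ref{As}. It involves no Markov property, no regularity in time and no restriction on the activity of small jumps.

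\begin{theorem}\label{T:general}
Let $Y^0$ satisfy Assumption \ref{As} and let $\varepsilon>0$. Let $G$ be as in Example \ref{E:string} with $\rho(x)=\varepsilon^2e^{-|x|}$, and $\QQ$-independent of the coefficients and driving noises of $Y^0$. Then, for every finite $\cT$, the model
\[
Y_t=Y^0_t+G_t-t\bar c/2
\]
has a continuous and complete twin for $\cT$ with one driver. The hedging strategies in the twin hold, at each time, the numeraire and one further bond.
\end{theorem}

The perturbation satisfies $\E\sup_t\|Y_t-Y^0_t\|=O(\varepsilon)$ as $\varepsilon\downarrow0$, and the twin matches $Y$ exactly for each $\varepsilon$. Thus, for these models, the data and the option prices reveal neither a second driver, nor jumps, nor incompleteness.

\subsection{The least number of drivers in Gaussian affine models}
The string in Theorem \ref{T:general} cannot be omitted. In Example \ref{E:affine}, option prices confine the curve to a finite-dimensional affine space. The consistency conditions of \cite{BC} then restrict the spot covariance. The remaining freedom is described by
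\begin{align*}
\cN&=\{K\in\R^{d\times d}\text{ symmetric}:\ g^\top Kg\in\operatorname{span}(g_1,\dots,g_d)\},\\
\cS^r_t&=\{K\text{ positive semidefinite}:\ K-\Theta_t\in\cN,\ \operatorname{rank}K\le r\}.
\end{align*}
Relations of the kind collected in $\cN$ also underlie unspanned stochastic volatility \cite{CDG}.

\begin{theorem}\label{T:affine}
Let $Y$ be as in Example \ref{E:affine}, and assume that $\cN$ contains no nonzero positive semidefinite matrix. For $r\ge1$ the following are equivalent.
\begin{itemize}
\item[(a)] For every finite $\cT$, $Y$ has a continuous twin with at most $r$ drivers.
\item[(b)] For every $t\in[0,T]$, $\Theta_t$ lies in the convex hull of $\cS^r_t$.
\end{itemize}
If $\cN=\{0\}$, every continuous model with the same European prices as $Y$ has exactly $d$ drivers.
\end{theorem}

\begin{example}[Example \ref{E:affine} continued]
Write $z=u-M$.

(a) A $d$-factor Va\v{s}\'i\v{c}ek model has $g_i=e^{-\lambda_iz}-1$ with $\lambda_i>0$. If the numbers $\lambda_i$ and $\lambda_i+\lambda_j$, $i\le j$, are all distinct, then $\cN=\{0\}$. So options identify the number of drivers among continuous models. After adding an arbitrarily small string, one driver is enough.

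(b) The arbitrage-free Nelson--Siegel model has $g=(z,\,e^{-\lambda z}-1,\,ze^{-\lambda z})^\top$ with $\lambda>0$. Here $g_1g_2=g_3-g_1$. The other five products contain the terms $z^2$, $z^2e^{-\lambda z}$, $e^{-2\lambda z}$, $ze^{-2\lambda z}$ and $z^2e^{-2\lambda z}$, one each. Hence $\cN$ consists of the symmetric matrices supported on the entries $(1,2)$ and $(2,1)$. The set $\cS_t^3$ is a compact segment through $\Theta_t$ with singular endpoints, so condition (b) of the theorem holds for $r=2$. The set $\cS^1_t$ is empty, because the principal minor with indices $1,3$ is fixed and positive. The least number of drivers is exactly two.
\end{example}

\section{Concluding remarks}\label{S:concl}

The spectrum of $[X,X]$ is consistently estimable \cite{Sch}, and it counts the directions in which the curve moved during a period. In the presence of string noise, it does not give a lower bound for the number of Brownian motions or of hedging instruments, even together with all European prices. Such a bound needs a further assumption, for instance on how fast the shape of the volatility can change.

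We leave two questions open. We do not know whether the independent string in Theorem \ref{T:general} can be replaced by a lower bound on the spot covariance. We also do not know whether the filtration of the twin can be chosen to be generated by $W$. We prove that $W$ represents all its martingales, which is what hedging requires.

\appendix

\section{Technical assumption and quoted results}\label{A:ass}

\begin{assumption}\label{As}
The model $Y^0$ has the form \eqref{model}. Its coefficients $\beta^i_t$ and $\gamma_t(z)$ lie in $H^2([0,M])$ and are affine on $[0,t]$. The norms $\|\gamma_t(z)\|_{H^2}$ are bounded by a constant, and
\[
\E\int_0^T\Big(\sum_i\|\beta^i_t\|_{H^2}^2+\int\|\gamma_t(z)\|_{H^2}^2\,\nu(dz)\Big)dt<\infty .
\]
\end{assumption}

Being affine on $[0,t]$ is only a convention for expired maturities. It means that the forward rate coefficients are extended to the left by a constant.

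We use four published results.

\begin{itemize}
\item[(R1)] \cite[Theorem 2.5]{Tre}. Let $(\varrho_t)$ be a weakly continuous family of probability measures on $\R^m$, indexed by a compact interval. Suppose that it solves the Fokker--Planck equation of a diffusion operator whose coefficients are Borel and $\varrho_t\,dt$-integrable. Then the martingale problem has a solution on continuous paths with marginals $\varrho_t$.
\item[(R2)] \cite{WW}. Let $\cP$ be the set of probability measures on a Polish space under which countably many given Borel functions are integrable, with integrals in given closed intervals. Then each element of $\cP$ is the barycenter of a probability measure carried by the extreme points of $\cP$.
\item[(R3)] (Jacod--Yor) \cite[Chapter XI]{Jac}. Let $W$ be a Brownian motion in a filtration with trivial initial $\sigma$-field. Suppose that no other probability measure with density bounded above and away from zero makes $W$ a local martingale. Then every square-integrable martingale is a constant plus a stochastic integral of $W$.
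\item[(R4)] \cite[Chapter V, \S6]{Zyg}. If the positive integers $n_k$ satisfy $n_{k+1}\ge2n_k$ and $0<\sum a_k^2<\infty$, then $\sum_ka_k\cos(2\pi n_ks)\ne0$ for almost every $s$.
\end{itemize}

\section{Proofs of Section \ref{S:results}}\label{A:proofs}

We first reduce the construction of a twin to an equation for the marginal laws. We then solve this equation in the three settings.

\subsection{An abstract mimicking theorem}
We identify a curve with its values at rational maturities. Then $\cY$ and $\cY^{\N}$ are Borel subsets of copies of $\R^\N$. A \emph{test function} is a smooth, compactly supported function of finitely many coordinates.

We need the following version of (R1). The extension by cylindrical projection is standard, and we include the argument.

\begin{lemma}\label{L:super}
Let $(\varrho_t)_{t\in(a,a']}$ be a weakly continuous family of laws on $\R^\N$. Suppose that it solves, on test functions, the Fokker--Planck equation of a diffusion operator $\cL=\frac12\sum A_{ij}\partial_i\partial_j+\sum B_i\partial_i$. Suppose that each coefficient is Borel and $\varrho_t\,dt$-integrable on compact time intervals. Then the martingale problem has a solution on $C((a,a'];\R^\N)$ with marginals $\varrho_t$.
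\end{lemma}

\begin{proof}
Let $A^m,B^m$ be the conditional expectations of the coefficients under $\varrho_t\,dt$, given $t$ and the first $m$ coordinates. The projections of $\varrho_t$ to $\R^m$ solve the equation of the resulting operator $\cL^m$. For large $m$, (R1) gives a solution on $[a+1/m,a']$. Extend it constantly in time and by zero in the other coordinates.

Fix $i$ and a compact time interval. Along these solutions, $A^m_{ii}$ and $B^m_i$ are uniformly integrable, being conditional expectations of fixed integrable functions. Split the drift and the martingale part of coordinate $i$ according to whether these coefficients exceed a level $R$ in absolute value. The bounded parts are tight by Kolmogorov's criterion. By Doob's inequality, the remainders are uniformly small in probability for large $R$. So the solutions are tight, and any limit has marginals $\varrho_t$.

For a test function $\psi$, martingale convergence gives $\cL^m\psi\to\cL\psi$ in $L^1(\varrho_t\,dt)$, locally in time. We can also approximate $\cL\psi$ in this norm by bounded continuous functions of $t$ and finitely many coordinates. Since the marginals are fixed, the martingale property passes to the limit.
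\end{proof}

Let $Y$ be a model. A \emph{grid} is a sequence $T=t_0>t_1>\dots$ decreasing to $0$. Put
\[
J_n=(t_n,t_{n-1}],\qquad D_n=(Y_{t_j})_{j\ge n},\qquad \mu_t=\text{the $\QQ$-law of }(D_n,Y_t)\quad\text{for }t\in J_n.
\]
The family $\mu_t$ is weakly continuous on $J_n$. We write $x=(\sd,y)$ for a value of $(D_n,Y_t)$. For $v,w\in\cY$ and a test function $\varphi(x)$, let $\partial_v$ be the derivative in $y$ in direction $v$, and set
\[
L_{v,w}\varphi=\tfrac12\partial_v\partial_w\varphi-\tfrac12\partial_{vw}\varphi,\qquad L_v=L_{v,v}.
\]
Thus $L_v$ is the generator of arbitrage-free dynamics with the single volatility curve $v$.

A \emph{lift with $r$ drivers} on $J_n$ consists of Borel functions $\sigma^1,\dots,\sigma^r$ with values in $\cY$ and $b$ with values in $\R$, all depending on $(t,x,s)\in J_n\times\R^\N\times\TT$. We require that $b$ is $\mu_t(dx)\,ds\,dt$-integrable on compact subintervals. We also require, for each test function $\varphi$, that $t\mapsto\int\varphi\,d\mu_t$ is absolutely continuous and that for almost all $t$
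\begin{equation}\label{balance}
\sum_{i\le r}\int L_{\sigma^i(t,x,s)}\varphi(x)\,\mu_t(dx)-\frac d{dt}\int\varphi\,d\mu_t
=\partial_s\int\varphi(x)\,b(t,x,s)\,\mu_t(dx)
\end{equation}
as distributions on $\TT$.

\begin{theorem}\label{T:abstract}
Suppose that, for some rational $u_0$, the process $Y(u_0)$ almost surely has infinite variation on every interval. Suppose that on each interval of each grid there is a lift with $r$ drivers, and that
\begin{equation}\label{energy}
\sum_{i\le r}\iint\|\sigma^i(t,x,s)\|^2\mu_t(dx)\,ds\le\eta(t)
\end{equation}
for a function $\eta\in L^1(0,T)$ that does not depend on the grid. Let $\cT$ be finite. Then there are a grid containing $\cT\setminus\{0\}$ and a process $(\tilde Y,S)$ with the following properties.
\begin{itemize}
\item[(i)] $S$ is continuous on each $J_n$, and $(\tilde D_n,\tilde Y_t,S_t)$ has law $\mu_t\otimes ds$ for $t\in J_n$.
\item[(ii)] The usual augmentation of the filtration of $(\tilde Y,S)$ has trivial initial $\sigma$-field. In it, $\tilde Y$ is a continuous $\cY$-valued It\^o process with spot covariance $\sum_i\sigma^i_t\otimes\sigma^i_t$ and drift $-\frac12\sum_i(\sigma^i_t)^2$. Here $\sigma^i_t=\sigma^i(t,\tilde D_n,\tilde Y_t,S_t)$ on $J_n$.
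\item[(iii)] With a suitable real-world measure, $\tilde Y$ is a twin of $Y$ for $\cT$.
\item[(iv)] If $r=1$ and $\sigma_t=\sigma^1_t\ne0$ almost everywhere, then $d\tilde Y_t=\sigma_tdW_t-\frac12\sigma_t^2dt$ for a Brownian motion $W$ that represents all square-integrable martingales of this filtration.
\end{itemize}
\end{theorem}

Outside case (iv), we adjoin independent Brownian motions if they are needed to write $\tilde Y$ in the form \eqref{model}. The initial $\sigma$-field remains trivial.

\begin{proof}
\emph{Step 1: one interval.} Let $\cL=\sum_iL_{\sigma^i}+b\,\partial_s$. Testing \eqref{balance} against $\chi\in C^\infty(\TT)$ gives
\[
\iint\cL(\varphi\chi)\,d\mu_t\,ds=\frac d{dt}\iint\varphi\chi\,d\mu_t\,ds .
\]
By approximation in $C^2$, the family $\mu_t\otimes ds$ solves the Fokker--Planck equation of $\cL$. Embed $\TT$ in $\R^2$ and apply Lemma \ref{L:super}. This gives a solution $\Pi_n$ of the martingale problem on $J_n$ with these marginals.

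Under $\Pi_n$ the component $\sd$ is constant, and $y$ has the covariance and drift stated in (ii). By \eqref{energy}, $y$ is continuous in $\cY$ and converges as $t\downarrow t_n$. The limit is the first entry of $\sd$, because $Y_t\to Y_{t_n}$ in probability.

\emph{Step 2: extreme solutions.} Regard $\sd$ as known from the start. Fix a countable class of products $\psi=\varphi\chi$ whose span is $C^2$-dense. Let $\cP_n$ be the set of laws of $(\sd,y,s)$ such that, for all these $\psi$ and all rational $a\in J_n$, the variable $\int_a^{t_{n-1}}|\cL\psi|\,dt$ is integrable and
\[
M^{\psi,a}_t=\psi(\sd,y_t,s_t)-\psi(\sd,y_a,s_a)-\int_a^t\cL\psi\,dt',\qquad a\le t\le t_{n-1},
\]
is a martingale. These are countably many moment conditions. By (R2), $\Pi_n$ is a mixture of extreme points of $\cP_n$.

Conditioning on an event determined by $\sd$ preserves $\cP_n$, so $\sd$ is deterministic under each extreme point. Disintegrate the mixing measure with respect to this value, and represent the resulting kernel by a uniform variable. We obtain a Borel family $\Pi_n(\sd,s)$ with the following property. If $U$ is uniform on $\TT$ and independent of $D_n$, then almost surely $\Pi_n(D_n,U)$ is extreme in $\cP_n$ and has $\sd=D_n$, and
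\begin{equation}\label{mix}
\E\,\Pi_n(D_n,U)=\Pi_n .
\end{equation}

\emph{Step 3: concatenation.} Let $\Psi_n:\R^\N\to\TT$ be Borel maps, to be chosen in Step 4. Given $(\tilde D_n,U_n)$, draw the path $(\tilde Y,S)$ on $J_n$ from $\Pi_n(\tilde D_n,U_n)$, and put
\[
\tilde D_{n-1}=(\tilde Y_{t_{n-1}},\tilde D_n),\qquad U_{n-1}=S_{t_{n-1}}+\Psi_{n-1}(\tilde D_{n-1}).
\]
Suppose that $\tilde D_n$ has the law of $D_n$, and that $U_n$ is uniform and independent of it. By \eqref{mix}, the path has law $\Pi_n$. Hence $\tilde D_{n-1}$ has the law of $D_{n-1}$, and $S_{t_{n-1}}$ is uniform and independent of it. The same is then true of $U_{n-1}$.

The chains started at different $n$ are therefore consistent. Kolmogorov's theorem gives a law $\tilde\QQ$ of $(\tilde Y,S)$ on $(0,T]$ that satisfies (i). Let $\cG_t=\sigma(\tilde Y_{t'},S_{t'}:0<t'\le t)$. The pair $(\tilde D_n,U_n)$ is $\cG_{t_n}$-measurable, and the conditional law of the future given $\cG_{t_n}$ depends only on this pair. Thus $\tilde Y$ has the stated covariance and drift in this filtration. By Step 1, \eqref{energy} and $\tilde Y_{t_n}\to Y_0$, it is continuous on $[0,T]$ with $\tilde Y_0=Y_0$.

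Property (T1) follows from (i), even for the full curves on $[0,M]$. To obtain (T2), write $\E[d\PP/d\QQ\mid D_0]=z(D_0)>0$ and set $d\tilde\PP=z(\tilde D_0)\,d\tilde\QQ$.

\emph{Step 4: no information at time zero.} As in Tsirelson's equation \cite{Tsi}, the chain could carry randomness from $\cG_{0+}$. We choose the grid and the maps $\Psi_n$ to prevent this.

Start from $\cT\setminus\{0\}$ and the dates $2^{-l}T$, $l\ge0$. For $l\ge1$, refine the block $[2^{-l-1}T,2^{-l}T]$ until the vector $\zeta_l$ of grid increments of $Y(u_0)$ in this block satisfies
\[
\QQ(|\zeta_l|_1\le l)\le1/l .
\]
Here $|\cdot|_1$ is the sum of the absolute values. This is possible because the variation is infinite. Let $m_l$ be the index of $2^{-l}T$. Then $\zeta_l$ is a function of $D_{m_l}$, and we use the same symbol for this function of $\tilde D_{m_l}$. Let $\iota_l$ be a Borel injection of the range of $\zeta_l$ into $\R$. We take
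\[
\Psi_{m_l}=\alpha_l+\alpha_l'\,\iota_l(\zeta_l)\bmod1,\qquad \Psi_n=0\text{ for all other }n,
\]
with constants $\alpha_l,\alpha'_l$ to be chosen inductively.

Fix $l$ and write $m=m_l$, $m'=m_{l+1}$. Let $(D^*,S^*,\zeta^*)$ be a copy of $(\tilde D_m,S_{t_m},\zeta_l)$ that is conditionally independent of the whole path given $(\tilde D_{m'},U_{m'})$. The joint law of the two triples does not depend on any of the constants. Adjoining $\zeta^*$ to $\cG_{t_{m'}}$ does not change the characteristics of $\tilde Y$ on the block. The sum $\sum_j\operatorname{sign}(\zeta^*_j)\zeta_{l,j}$ is then a stochastic integral of $\tilde Y(u_0)$ with integrand bounded by one. By \eqref{energy}, its $L^1$ norm is at most a constant $C$ depending only on $M$ and $\eta$. On $\{\zeta_l=\zeta^*\}$ this sum equals $|\zeta_l|_1$. Markov's inequality gives
\begin{equation}\label{collision}
\tilde\QQ(\zeta_l=\zeta^*)\le\delta_l:=(C+1)/l .
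\end{equation}

Fix path functionals $\Phi_i$ with $|\Phi_i|\le1$ that form a multiplicative class generating $\cG_T$. By inserting copies of the constant one, we arrange that $\Phi_i$ depends only on the path on $(2^{-i}T,T]$. For $i\le l$ we have
\begin{equation}\label{split}
\E[\Phi_i\mid\cG_{t_m}]=\E[\Phi_i\mid\tilde D_m]+k_{i,l}(\tilde D_m,U_m),
\end{equation}
where $|k_{i,l}|\le2$ and $\int k_{i,l}(\sd,s)\,ds=0$ for all $\sd$. The function $k_{i,l}$ depends only on the constants with index less than $l$. Furthermore,
\[
q_{i,l}:=\big\|\E[k_{i,l}(\tilde D_m,U_m)\mid\cG_{t_{m'}}]\big\|_{L^2}^2
=\E\big[k_{i,l}\big(\tilde D_m,S_{t_m}+\Psi_m(\tilde D_m)\big)\,k_{i,l}\big(D^*,S^*+\Psi_m(D^*)\big)\big].
\]
Average this over $\alpha_l$ uniform on $\TT$ and $\alpha_l'$ uniform on $[0,R]$. For fixed values $\zeta_l\neq\zeta^*$, the pair $(\Psi_m(\tilde D_m),\Psi_m(D^*))$ converges in total variation to the uniform law on $\TT^2$ as $R\to\infty$. The contribution of $\{\zeta_l\ne\zeta^*\}$ therefore tends to zero. By \eqref{collision}, the remaining contribution is at most $4\delta_l$. Hence we can choose $\alpha_l,\alpha_l'$ such that
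\[
\sum_{i\le l}2^{-i}q_{i,l}\le5\delta_l .
\]
Later choices do not change $q_{i,l}$.

Now condition \eqref{split} on $\cG_{0+}$ and let $l\to\infty$. The second term tends to zero in $L^2$. The tail $\sigma$-field of $(\tilde Y_{t_j})_j$ is trivial, since this sequence has the law of $(Y_{t_j})_j$ and $\cF_{0+}$ is trivial. By backward martingale convergence, the first term tends to $\E\Phi_i$. Thus $\E[\Phi_i\mid\cG_{0+}]=\E\Phi_i$ for all $i$, and $\cG_{0+}$ is trivial. This proves (ii) and (iii).

\emph{Step 5: martingale representation.} In case (iv), let $u_t$ be the first rational in a fixed enumeration with $\sigma_t(u_t)\neq0$. Let $N(u)$ be the martingale part of $\tilde Y(u)$. By L\'evy's theorem,
\[
W=\sum_u\int1_{\{u_t=u\}}\,\sigma_t(u)^{-1}dN_t(u)
\]
is a Brownian motion. We have $N(u)=\int\sigma(u)\,dW$, since the difference has zero quadratic variation. By It\^o's formula, every $M^{\psi,a}$ is an integral of $W$.

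Let $\QQ'$ make $W$ a local martingale and have a density $\Lambda$ bounded above and away from zero. Each $M^{\psi,a}$ is then a local $\QQ'$-martingale with integrable supremum, and hence a martingale. So the conditional $\QQ'$-law of the path on $J_n$ given $\cG_{t_n}$ lies in $\cP_n$ almost surely. With $\Lambda_n=\E[\Lambda\mid\cG_{t_n}]$, its density with respect to $\Pi_n(\tilde D_n,U_n)$ is $\Lambda_{n-1}/\Lambda_n$, which is bounded.

If $\Pi,\Pi'\in\cP_n$ and $\Pi'\le R\,\Pi$ with $R>1$, then $(R\,\Pi-\Pi')/(R-1)\in\cP_n$. For extreme $\Pi$ this forces $\Pi'=\Pi$. It follows that $\Lambda_{n-1}=\Lambda_n$ for all $n$. Thus $\Lambda=\Lambda_0$ is $\cG_{0+}$-measurable up to null sets, and $\Lambda=1$. Now (R3) gives (iv).
\end{proof}

\subsection{Formal proofs of Section \ref{S:results}}
Let $G$ be as in Example \ref{E:string}. Let $\cH\subset\cY$ be the Cameron--Martin space of $G_1$, with norm $|\cdot|$. Every orthonormal basis $(e_k)$ of $\cH$ satisfies $\sum_ke_k\otimes e_k=c$ and $\sum_k\|e_k\|^2<\infty$. For $v\in\cH$, let $\hat v$ be the associated measurable linear functional, so that $\hat v(G_\tau)\sim N(0,\tau|v|^2)$. We use a version that is jointly Borel in $v$ and its argument.

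\begin{lemma}\label{L:gauss}
(i) The space $\cH$ has a dense infinite-dimensional subspace $\cA$ that consists of real analytic functions and is closed under multiplication. In particular, $c$ has infinite rank on $[T,M]^2$. If $\rho(x)=\varepsilon^2e^{-|x|}$, then $\cH=\cY\cap H^2([0,M])$ with an equivalent norm.

(ii) Let $v,w,vw\in\cH$ and $0<\tau\le T$. Put
\[
H_\tau^{v,w}=\frac{\hat v\hat w-\tau\langle v,w\rangle_\cH}{2\tau^2}-\frac{\widehat{vw}}{2\tau},\qquad C(v,w)=|v||w|+\sqrt T\,|vw| .
\]
Then $\E|H^{v,w}_\tau(G_\tau)|\le C(v,w)/\tau$. For all test functions $\varphi$ and all $\sd,y$,
\begin{equation}\label{ibp}
\E\,L_{v,w}\varphi(\sd,y+G_\tau)=\E\big[\varphi(\sd,y+G_\tau)\,H^{v,w}_\tau(G_\tau)\big].
\end{equation}
\end{lemma}

\begin{proof}
(i) The reproducing kernel space of $\rho$ on $\R$ consists of the real functions $h(x)=\int e^{i\xi x}\phi(\xi)d\xi$ with $\int|\phi|^2/\hat\rho<\infty$. The map $h\mapsto\int_\cdot^Mh$ is a bounded surjection of this space onto $\cH$. As $\hat\rho$ is continuous and positive, the space contains all real $h$ with $\phi\in C_c^\infty(\R)$, and those with $\phi\in C_c^\infty(\R\setminus\{0\})$ are dense.

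Let $\cA$ consist of the restrictions to $[0,M]$ of $p-p(M)$, where $p$ is real with Fourier transform in $C_c^\infty(\R)$. Taking $h=-p'$ shows that $\cA$ is a dense subspace of $\cH$. It is closed under multiplication, because
\[
(p-p(M))(q-q(M))=o-o(M)\qquad\text{for }o=pq-p(M)q-q(M)p .
\]
By analyticity, restriction to $[T,M]$ is injective on $\cA$. This gives the statement on the rank. For the exponential kernel, $\hat\rho$ is proportional to $(1+\xi^2)^{-1}$, so the reproducing kernel space is $H^1(\R)$.

(ii) The Cameron--Martin formula says that $G_\tau+\xi$, for $\xi\in\cH$, has the density
\begin{equation}\label{CM}
\ell_\tau(\xi,\cdot)=\exp\big(\hat\xi/\tau-|\xi|^2/(2\tau)\big)
\end{equation}
with respect to the law of $G_\tau$. Differentiating once and twice at $\xi=0$ gives \eqref{ibp}. The bound follows from the Cauchy--Schwarz inequality.
\end{proof}

In all three settings below, some $Y(u_0)$ has a continuous martingale part with strictly increasing quadratic variation. The first hypothesis of Theorem \ref{T:abstract} therefore holds. On a grid interval $J_n$ we write $a=t_n$, $D=D_n$ and $\tau=t-a$. For models with a string we also put $\Gamma=G_t-G_a$ and $y^*=Y_a-\tau\bar c/2$. Note that $y^*$ is a function of $(t,D)$.

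\begin{proof}[Proof of Theorem \ref{T:string}]
\emph{The loop.} Choose an orthonormal basis $(e_k)_{k\ge1}$ of $\cH$ in $\cA$. Divide it into consecutive finite blocks, numbered $l=0,1,\dots$, such that $\sum\|e_k\|^2\le4^{-l}$ over block $l$ for each $l\ge1$. After an orthogonal change of basis within each block, the vectors of a block are also orthogonal in $\cY$. Choose integers with
\[
n_{k+1}\ge2n_k,\qquad n_k\ge2^k\sum_{j\le k}C(e_j,e_k),
\]
and define
\[
v(s)=\sum_{k\ge1}\chi_k(s)e_k,\qquad \chi_k(s)=\sqrt2\cos(2\pi n_ks).
\]
A partial sum within block $l\ge1$ has norm at most $\sqrt2\cdot2^{-l}$. So the series converges uniformly and $v$ is continuous. Also $\int v(s)\otimes v(s)\,ds=c$. Since $\sum_ke_k(T)^2=\bar c(T)>0$, (R4) gives
\begin{equation}\label{nonzero}
v(s)(T)\neq0\qquad\text{for almost every }s .
\end{equation}

\emph{The lift.} The functions $A_{jk}(s)=\int_0^s(\chi_j\chi_k-\delta_{jk})$ are periodic, and the product formula for cosines gives $|A_{jk}|\le1/n_{\max(j,k)}$. Here $Y_t=y^*+\Gamma$, with $\Gamma$ independent of $D$. Set
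\[
\sigma(t,x,s)=v(s),\qquad b(t,x,s)=\sum_{j,k}A_{jk}(s)\,H_\tau^{e_j,e_k}(y-y^*).
\]
By the choice of $n_k$, this series converges absolutely in $L^1(\mu_t)$, uniformly in $s$, with norm at most $2/\tau$. By \eqref{ibp},
\[
\partial_s\int\varphi\,b\,d\mu_t=\lim_{m\to\infty}\sum_{j,k\le m}(\chi_j\chi_k-\delta_{jk})\int L_{e_j,e_k}\varphi\,d\mu_t
=\int\Big(L_{v(s)}\varphi-\sum_kL_{e_k}\varphi\Big)d\mu_t .
\]
It\^o's formula gives $\frac d{dt}\int\varphi\,d\mu_t=\sum_k\int L_{e_k}\varphi\,d\mu_t$. Thus \eqref{balance} holds, and \eqref{energy} holds because $v$ is bounded.

\emph{The twin.} Take a finite partition of $[0,T]$ that contains $\cT$ and has mesh $h$. On each cell, apply Theorem \ref{T:abstract} to the increments of the string from the left endpoint. Concatenate independent realizations of these processes. The string has independent increments, so (T1) holds. We obtain (T2) as in Step 3 above, by conditioning the density on the curves at the dates in $\cT$.

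By \eqref{nonzero}, part (iv) of Theorem \ref{T:abstract} applies to each cell. Products of bounded functionals of the separate cells are therefore represented by the concatenated Brownian motion $W$, and they span a dense subspace of $L^2$. Moreover,
\[
de^{\tilde Y_t(T)}=e^{\tilde Y_t(T)}\,v(S_t)(T)\,dW_t,
\]
and the coefficient is nonzero almost everywhere. This proves (i).

Each piece starts with a trivial $\sigma$-field. Hence, in both models, the increments between partition points after a date in $\cT$ are independent of all information at that date, and they have the same law. Backward induction expresses both Snell envelopes by the same functions of the sampled curves. This proves (ii).

The time derivative of $[\tilde X,\tilde X]_t$ has Hilbert--Schmidt norm at most $K=\sup_s\|v(s)\|^2$. Its mean is $Q$, since $S_t$ is uniform. Its integrals over different cells are independent. Doob's inequality bounds the expectation in (iii) by $4K\sqrt{Th}+2Kh$, which is at most $\varepsilon$ for small $h$.
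\end{proof}

\begin{proof}[Proof of Corollary \ref{C:test}]
Let $T_j=(1-2^{-j})T$ for $j\ge0$. We construct independent pieces on the intervals $[T_j,T_{j+1}]$. Given the pieces before $T_j$, let $Y^j$ follow them until $T_j$ and continue with independent string increments. This model lies in $\mathcal M$ and has infinitely many drivers. Choose $n_j$ larger than all earlier $n_i$ such that $\E\phi_{n_j}\ge1-2^{-j}$ under $Y^j$.

On $[T_j,T_{j+1}]$, use the twin of the string increments from the preceding proof. Take as sampling dates $T_{j+1}$ and all $k/n_i$, $i\le j$, in this interval. Recall that this twin matches the full curves on $[0,M]$.

Concatenate all the pieces. The volatility is bounded, so the process extends continuously to $T$. The resulting model lies in $\mathcal M$ and has one driver. It is complete by the argument for Theorem \ref{T:string}(i). At the dates $k/n_j$ it has the same law as $Y^j$. Hence $\E\phi_{n_j}\ge1-2^{-j}$ in this model for every $j$.
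\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sharp}]
Fix finitely many maturities in $[T,M]$ at which the rank of $c$ exceeds the number of drivers of $\tilde Y$. Restrict all curves and kernels to these maturities.

Suppose that at some date $t<T$ the averages $h^{-1}\int_t^{t+h}\tilde\kappa_{t'}\,dt'$ converge almost surely, as $h\downarrow0$, to an $\tilde\cF_t$-measurable matrix $K$. Fix a vector $\theta$. By the Dambis--Dubins--Schwarz theorem, $h^{-1/2}\theta^\top(\tilde Y_{t+h}-\tilde Y_t)$ converges in law to a centered mixed normal variable with conditional variance $\theta^\top K\theta$. If these increments have the same laws as in the string model, then
\[
\E e^{-\lambda\theta^\top K\theta}=e^{-\lambda\theta^\top c\,\theta}\qquad\text{for all }\lambda\ge0\text{ and all }\theta.
\]
This implies $K=c$ almost surely.

If (i) failed, Lebesgue's differentiation theorem would make this argument applicable with $K=\tilde\kappa_t$ for almost every $t$. If (ii) failed, it would apply at $t=0$ with $K=\lim_{t\downarrow0}\tilde\kappa_t$. In both cases the rank of $K$ is at most the number of drivers, a contradiction.
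\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
Here $\cH=\cY\cap H^2$, so $|vw|\le C|v||w|$ on $\cH$. By Assumption \ref{As}, the increments of $Y^0$ lie in $\cH$. Let $(e_k)_{k\ge0}$ be an orthonormal basis of $\cH$ in $\cA$.

\emph{Step 1: jumps as mixtures of one-driver generators.} For a jump $\gamma$ and $\theta\in[0,1]$, put
\[
j=e^\gamma-1,\qquad \xi_\theta=\log(1+\theta j),\qquad v_\theta=j/(1+\theta j).
\]
These are smooth functions of $\gamma$ that vanish at zero. Since $|\gamma|$ is bounded, they lie in $\cH$ and $|v_\theta|\le C|\gamma|$. We have $\partial_\theta\xi_\theta=v_\theta$ and $\partial_\theta^2\xi_\theta=-v_\theta^2$. Taylor's formula therefore gives
\begin{equation}\label{taylor}
\varphi(\sd,y+\gamma)-\varphi(\sd,y)-\partial_j\varphi(\sd,y)=\int_0^12(1-\theta)\,L_{v_\theta}\varphi(\sd,y+\xi_\theta)\,d\theta .
\end{equation}
The left side is the jump term in It\^o's formula for \eqref{model}.

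Let $\mathfrak m_t$ be the random measure on pairs $(v,\xi)\in\cH^2$ that is the sum of unit masses at $(e_0,0)$ and at each $(\beta^i_t,0)$, and of the image of $\nu(dz)\,2(1-\theta)d\theta$ under $(v_\theta,\xi_\theta)$ with $\gamma=\gamma_t(z)$. Then $K_t=\int|v|^2d\mathfrak m_t\ge1$ and $\E\int_0^TK_t\,dt<\infty$. Using independent randomization, draw $(v,\xi)$ from $|v|^2\mathfrak m_t/K_t$ and put
\[
V_t=\sqrt{K_t}\,v/|v|,\qquad \Xi_t=Y^0_t-Y^0_a+\xi .
\]
Since $L_{\lambda v}=\lambda^2L_v$, It\^o's formula and \eqref{taylor} yield, for almost all $t$,
\begin{equation}\label{forward}
\frac d{dt}\int\varphi\,d\mu_t=\sum_{k\ge1}\int L_{e_k}\varphi\,d\mu_t+\E\,L_{V_t}\varphi(D,y^*+\Xi_t+\Gamma).
\end{equation}
The increment $\Gamma$ is independent of $(D,Y^0,V_t,\Xi_t)$.

\emph{Step 2: integration by parts.} For $k\ge1$, let $h_k(t,x)$ be a Borel version of the conditional expectation of $H_\tau^{e_k,e_k}(\Gamma)$ given $(D,Y_t)=x$. By \eqref{ibp},
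\[
\int L_{e_k}\varphi\,d\mu_t=\int\varphi\,h_k\,d\mu_t,\qquad\int|h_k|\,d\mu_t\le C(e_k,e_k)/\tau .
\]

For the last term of \eqref{forward}, choose Borel maps $V(t,\sd,q)$ and $\Xi(t,\sd,q)$ which, for $q$ uniform on $[0,1]$, realize the conditional law of $(V_t,\Xi_t)$ given $D=\sd$. By \eqref{CM}, the conditional law of $Y_t-y^*$ given $D=\sd$ is equivalent to the law of $G_\tau$. Let $\bar\ell(t,\sd,\cdot)$ be a finite, strictly positive Borel version of its density. Omitting the arguments $(t,\sd,q)$ of $V$ and $\Xi$, define
\[
\omega(t,x,q)=\frac{\ell_\tau(\Xi,y-y^*)}{\bar\ell(t,\sd,y-y^*)}>0,\qquad
h_0(t,x,q)=\omega(t,x,q)\,H^{V,V}_\tau(y-y^*-\Xi).
\]
For fixed $q$, the measure $\omega\mu_t$ is the law of $(D,y^*+\Xi(t,D,q)+\Gamma)$. Hence \eqref{ibp} gives
\[
\int\omega\,L_V\varphi\,d\mu_t=\int\varphi\,h_0\,d\mu_t,\qquad\int_0^1\!\!\int|h_0|\,d\mu_t\,dq\le C\,\E K_t/\tau .
\]
The last term of \eqref{forward} equals $\int_0^1\int\varphi\,h_0\,d\mu_t\,dq$.

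\emph{Step 3: one direction at a time.} Choose positive integers with $n_{k+1}\ge n_k+k+1$ and $2^{n_k}\ge2^kC(e_k,e_k)$. For $k\ge1$, let $B_k$ be the set of $s\in[0,1)$ whose binary digits in positions $n_k+1,\dots,n_k+k+1$ all vanish. These sets are independent and have measures $2^{-k-1}$. By the Borel--Cantelli lemma, the sets
\[
I_0=[0,1)\setminus\bigcup_{j\ge1}B_j,\qquad I_k=B_k\setminus\bigcup_{j>k}B_j\quad(k\ge1)
\]
partition the circle up to a null set. Each $I_k$ has positive measure $p_k$. Put $\pi_k(s)=p_k^{-1}\int_0^s1_{I_k}$. For $k\ge1$ the set $I_k$ has period $2^{-n_k}$, so $|\pi_k(s)-s|\le2^{-n_k}$. Define
\[
\sigma(t,x,s)=\begin{cases}e_k/\sqrt{p_k},&s\in I_k,\ k\ge1,\\[2pt]
V(t,\sd,\pi_0(s))\sqrt{\omega(t,x,\pi_0(s))/p_0},&s\in I_0,\end{cases}
\]
with $\sigma=e_0$ on the remaining null set, and
\[
b(t,x,s)=\sum_{k\ge1}(\pi_k(s)-s)\,h_k(t,x)+\int_0^{\pi_0(s)}h_0(t,x,q)\,dq-s\int_0^1h_0(t,x,q)\,dq .
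\]
Then $\int|b|\,d\mu_t\le C(1+\E K_t)/\tau$, and $b$ vanishes at $s=0$ and $s=1$. Differentiation in $s$ gives
\[
\partial_s\int\varphi\,b\,d\mu_t=\sum_{k\ge1}\Big(\frac{1_{I_k}}{p_k}-1\Big)\int\varphi\,h_k\,d\mu_t
+\frac{1_{I_0}}{p_0}\int\varphi\,h_0(t,\cdot,\pi_0(s))\,d\mu_t-\int_0^1\!\!\int\varphi\,h_0\,d\mu_t\,dq .
\]
By Step 2, the terms with indicators add up to $\int L_\sigma\varphi\,d\mu_t$. By \eqref{forward}, the others add up to $-\frac d{dt}\int\varphi\,d\mu_t$. This is \eqref{balance}. Condition \eqref{energy} holds because
\[
\iint\|\sigma\|^2d\mu_t\,ds=\sum_{k\ge1}\|e_k\|^2+\E\|V_t\|^2\le C(1+\E K_t).
\]

\emph{Step 4: hedging with unexpired bonds.} We claim that, almost everywhere, $\sigma(t,x,s)$ does not vanish identically on $(t,M)$. For the $e_k$ this follows from analyticity. A coefficient $\beta^i_t$ or $\gamma_t(z)$ is continuously differentiable and affine on $[0,t]$. If it vanishes on $(t,M)$, it therefore vanishes everywhere. The function $v_\theta$ has the same zeros as $\gamma_t(z)$. Since $V_t\ne0$ and $\omega>0$, the claim follows.

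Theorem \ref{T:abstract} now gives a continuous twin in which one Brownian motion $W$ represents all square-integrable martingales. Let $u_t$ be the first rational in $(t,M)$ with $\sigma_t(u_t)\neq0$. A claim $\E\Phi+\int H\,dW$ is replicated by holding $H_te^{-\tilde Y_t(u_t)}/\sigma_t(u_t)$ bonds of maturity $u_t$ and keeping the balance in the numeraire.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:affine}]
Define the linear map $\vartheta:\cN\to\R^d$ by $g^\top Kg=-2g^\top\vartheta(K)$. The set $\{(t,K):K\in\cS^r_t\}$ is closed. It is also bounded, since otherwise a limit of matrices $K/\|K\|$ would be a nonzero positive semidefinite element of $\cN$. So it is compact.

Let $\tilde Y$ be a continuous model with the same European prices as $Y$. The $g_i$ are linearly independent on $[T,M]$. By continuity, almost surely,
\[
\tilde Y_t=Y_0+g^\top\tilde Z_t-\frac12\int_0^tg^\top\Theta_sg\,ds\qquad\text{on }[t,M],\text{ for all }t.
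\]
The vector $\tilde Z_t$ is read off from finitely many maturities in $[T,M]$. It is thus a continuous It\^o process, with drift $B_t$ and diffusion matrix $K_t$, say. Comparing with \eqref{model} gives $\tilde\kappa_t(u,u')=g(u)^\top K_tg(u')$ and
\[
g^\top B_t=-\tfrac12g^\top(K_t-\Theta_t)g
\]
on live maturities. By analyticity, the last identity holds on $[0,M]$. Hence $K_t-\Theta_t\in\cN$ and $B_t=\vartheta(K_t-\Theta_t)$ almost everywhere, and $K_t$ has the rank of $\tilde\kappa_t$. In particular, $K$ and $B$ are bounded. If $\cN=\{0\}$, then $K_t=\Theta_t$, which proves the last statement.

Assume (a). Fix $t<T$ and take a twin for $\cT=\{t\}$. By (T1), $\tilde Z_{t+h}-\tilde Z_t$ and $Z_{t+h}-Z_t$ have the same law. Their second moments give
\[
\frac1h\int_t^{t+h}\Theta_s\,ds=\frac1h\int_t^{t+h}\E K_s\,ds+O(\sqrt h),\qquad K_s\in\cS_s^r .
\]
By compactness, $\cS^r_s$ lies in any given neighborhood of $\cS_t^r$ for $s$ near $t$, and the convex hull of $\cS^r_t$ is compact. Letting $h\downarrow0$ proves (b) for $t<T$. The same compactness gives it at $T$.

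Assume (b). Carath\'eodory's theorem and measurable selection give a Borel function $K(t,s)\in\cS^r_t$ with $\int_\TT K(t,s)\,ds=\Theta_t$. Write $K=\sum_{i\le r}k^i(k^i)^\top$ measurably and set $\sigma^i=g^\top k^i$. With $\Delta=K(t,s)-\Theta_t$, the difference between $\sum_iL_{\sigma^i}$ and the generator of $Y$ acts on the factors as
\[
\tfrac12\operatorname{tr}(\Delta\nabla^2)+\vartheta(\Delta)^\top\nabla .
\]
The increment $Z_t-Z_a$ is a function of $(t,D,Y_t)$. It is independent of $D$ and has a nondegenerate Gaussian density $p_t$. After integration by parts, the left side of \eqref{balance} equals $\int\varphi\,h(t,\cdot,s)\,d\mu_t$, where
\[
h=\big(\tfrac12\operatorname{tr}(\Delta\nabla^2p_t)-\vartheta(\Delta)^\top\nabla p_t\big)/p_t
\]
is evaluated at this increment. Since $h$ is linear in $\Delta$, we have $\int_\TT h\,ds=0$. Thus $b(t,x,s)=\int_0^sh(t,x,s')\,ds'$ is periodic, locally integrable in time, and satisfies \eqref{balance}. The $\sigma^i$ are bounded, so Theorem \ref{T:abstract} yields (a).
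\end{proof}

\end{document}
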